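# False Roots in Multi-Kink Quantile Regression for Longitudinal Data and the Limits of Global Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by the quadratic inference function (QIF) estimator of Wan, Zhong, Zhang and Zou, whose asymptotic theory covers some local minimizer, we ask how far that theory extends to the global minimizer. We assume that the number $K$ of kinks is known, the threshold variable has a positive density, other covariates are independent of this variable and the error, and the fitted kinks are kept apart. We first prove that every false root of the population equations has fewer than $K$ nonzero slope changes. With $N$ subjects, the global minimizer is asymptotically normal if the fitted slope changes are kept above a floor $b_N$ with $\sqrt N b_N\to\infty$. No floor is needed for a convex or concave curve. Secondly, for covariates drawn independently at each visit, we show that this rate is necessary whenever a false root exists, and that false roots occur for every other sign pattern. Without a floor, and with a small enough separation bound, the failure is severe. In a two-kink median simulation model of those authors, with cluster sizes drawn at random, the estimator is near the truth with limiting probability below $0.27$. For a zigzag curve under a uniform design, this probability is exponentially small in $K$.

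## 1 Introduction

Many longitudinal outcomes change slope at a few unknown values of a covariate. Li et al. (2015) studied quantile regression with one such kink, and Zhong et al. (2022) allowed several kinks for independent data. Wan et al. (2021) developed multi-kink quantile regression (MKQR) for longitudinal data. To exploit within-subject correlation, they defined an estimator as the minimizer of a QIF (Qu et al., 2000). Their Theorem 3.2 asserts that some local minimizer is $\sqrt N$-consistent and asymptotically normal. It does not say whether the global minimizer is that one. Theory for minimizers of a loss, including the recent panel results of Kaddoura (2026), does not settle this, because a QIF is small at every root of its equations.

Stationary points are a familiar difficulty in fitting splines with free knots (Jupp, 1978). At a stationary broken line, each segment is the best line for its own interval. This observation goes back to Hudson (1966), and Barrow et al. (1978) used it to prove uniqueness for certain smooth convex targets. Cheridito et al. (2022) classified the critical points of the squared loss for affine targets. Fukumizu and Amari (2000) showed that redundant units can turn critical points of a small network into local minima of a larger one. Domínguez and Lobato (2004) showed that finitely many instruments can lose the identification provided by a conditional moment restriction. We combine Hudson's observation with sign counting in the manner of Karlin and Studden (1966). To our knowledge, the false roots of a correctly specified multi-kink model, and their effect on the QIF, have not been described.

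We make three contributions. First, suppose that the threshold variable has a positive density and that other covariates are independent of it and of the error. We show that every false root has fewer kinks than the true curve, and we prove a quantitative version. This extends the theorem of Wan et al. to the global minimizer over separated kinks, provided that the fitted slope changes exceed a floor of larger order than $N^{-1/2}$, or that the true curve is convex or concave. Second, for covariates drawn independently at each visit, we show that the order of the floor is optimal, that no other sign pattern is exempt, and that the condition on the other covariates cannot be dropped. Third, for such designs, with no floor and a small separation bound, we bound the probability of finding the truth in two examples. One is a simulation model of Wan et al. In the other, the probability decays exponentially in the number of kinks.

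Section 2 gives the model, the estimator and the assumptions. Section 3 contains the positive results, and Section 4 the lower bound and examples. Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Methodologies

### 2.1 Model setting

Subject $i=1,\dots,N$ has $n_i$ visits. Visit $j$ gives a response $Y_{ij}$ and covariates $W_{ij}=(X_{ij},Z_{ij})\in[0,L]\times\mathbb R^p$. For $0<t_1<\dots<t_k<L$ and $\theta=(\alpha_0,\alpha_1,\beta_1,\dots,\beta_k,\gamma,t_1,\dots,t_k)$, put
$$
q_\theta(x)=\alpha_0+\alpha_1x+\sum_{j=1}^k\beta_j(x-t_j)_+,\qquad Q_\theta(W)=q_\theta(X)+Z^{\mathsf T}\gamma .
$$
At a fixed level $\tau\in(0,1)$, the MKQR model is
$$
Y_{ij}=Q_{\theta_0}(W_{ij})+e_{ij},
$$
where $e_{ij}$ has conditional $\tau$th quantile zero. The true curve $q_0=q_{\theta_0}$ has $K\ge1$ kinks, with nonzero slope changes $\beta_{j0}$.

We call the points $t_j$ of a candidate $\theta$ its *knots*. A knot is *active* if $\beta_j\ne0$ and *idle* otherwise. The knots cut $[0,L]$ into *pieces*. We write $(Y,W,e)$ for a pooled observation, whose law is given by $E\phi(Y,W,e)=E\sum_j\phi(Y_{ij},W_{ij},e_{ij})/En_i$.

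### 2.2 Parameter estimation

Let $\psi_\tau(u)=\tau-I(u<0)$ and
$$
\mathcal X_t(W)=\big(1,X,(X-t_1)_+,\dots,(X-t_k)_+,Z^{\mathsf T},I(X>t_1),\dots,I(X>t_k)\big)^{\mathsf T}.
$$
Let $V_t$ be the span of these coordinates. Its members are sums of a linear function of $Z$ and a possibly discontinuous function of $X$ that is affine on each piece.

Take basis matrices $M_1=I,M_2,\dots,M_v$, specified for each cluster size. Let $g_i(\theta)$ stack the vectors
$$
\sum_{j,j'}(M_l)_{jj'}\,\mathcal X_t(W_{ij})\,\psi_\tau\{Y_{ij'}-Q_\theta(W_{ij'})\},\qquad l=1,\dots,v .
$$
We delete any intercept equation that is identically a combination of earlier ones. With $\bar g$ and $\Xi_N$ the sample mean and covariance matrix of the $g_i$, the QIF is
$$
P_N(\theta)=\bar g(\theta)^{\mathsf T}\Xi_N(\theta)^{-1}\bar g(\theta).
$$
Wan et al. use $-\beta_jI(X>t_j)$ in place of $I(X>t_j)$. Rescaling an equation does not change $P_N$, so the two definitions agree when all knots are active.

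Let $\Theta(\epsilon,b)$ consist of the parameters with $K$ knots, pieces of length at least $\epsilon$, coefficients in $[-R,R]$, and $\min_j|\beta_j|\ge b$. We fix $\epsilon>0$ and $R$ so that $\theta_0$ is interior to $\Theta(\epsilon,0)$. In the examples, $R$ also exceeds the absolute coefficients of the curves constructed.

Let the *floor* $b_N\ge0$ satisfy $\limsup b_N<\min_j|\beta_{j0}|$. The global estimator $\hat\theta$ is any element of $\Theta(\epsilon,b_N)$ with
$$
NP_N(\hat\theta)\le\inf_{\Theta(\epsilon,b_N)}NP_N+o_p(1).
$$

### 2.3 Roots and assumptions

The population equations under working independence are
$$
U(\theta):=E\big[\mathcal X_t(W)\,\psi_\tau\{Y-Q_\theta(W)\}\big]=0 .
$$
We call a solution a *root*. It is *false* if $P\{Q_\theta(W)\neq Q_{\theta_0}(W)\}>0$. Among parameters whose knots are all active, the roots are the stationary points of the population check loss.

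**(A1)** Subjects are independent and identically distributed, with bounded $n_i$ and bounded covariates. Given $n_i$ and all covariates of subject $i$, each $e_{ij}$ has $\tau$th quantile zero and a positive continuous density, bounded by a constant. The variable $X$ has a positive density on $[0,L]$, and $E\operatorname{Var}(Z\mid X)$ is nonsingular.

**(A2)** $Z$ is independent of $(X,e)$, or $p=0$.

**(A3)** $\Xi(\theta)=\operatorname{Var}g_i(\theta)$ is nonsingular on $\Theta(\epsilon,0)$.

**(A4)** Given $n_i$, the $W_{ij}$ are independent copies of $W$ and are independent of the errors. The error vector has a positive joint density, and its marginals have a common distribution function $F$ with density $f$. There are $v\ge2$ basis matrices, and no nontrivial combination of them vanishes for all possible cluster sizes.

Assumption (A4) is used only for the results of Section 4. It allows correlated errors, and together with (A1) it implies (A3).

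## 3 Asymptotic Properties

### 3.1 Roots of the population equations

We first describe the false roots.

**Theorem 3.1.** *Suppose (A1)–(A2) hold, and let $\theta$ be a false root with any number $k$ of knots.*

*(i) At most $K-1$ knots of $\theta$ are active.*

*(ii) If $q_0$ is convex or concave, then $k\le K-1$.*

Although the check loss is not convex in the knots, Theorem 3.1 shows that the truth is its only population stationary point with $K$ distinct active knots. The next theorem treats approximate roots.

**Theorem 3.2.** *Under (A1)–(A2), there is $c>0$ such that, for all $\theta\in\Theta(\epsilon,0)$,*
$$
\|U(\theta)\|\ge c\,\min\{\|\theta-\theta_0\|,|\beta_1|,\dots,|\beta_K|\}.
$$

### 3.2 Asymptotic normality

Let $G$ be minus the Jacobian of $Eg_i(\theta)$ at $\theta_0$, and let $\Xi=\Xi(\theta_0)$.

**Theorem 3.3.** *Suppose (A1)–(A3) hold. If $\sqrt Nb_N\to\infty$, or if $q_0$ is convex or concave, then*
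$$
\sqrt N(\hat\theta-\theta_0)\xrightarrow{d}N\{0,(G^{\mathsf T}\Xi^{-1}G)^{-1}\}.
$$

This is the limit that Wan et al. obtained for a local minimizer. The choice $b_N=N^{-1/2}\log N$ requires no knowledge of the true slope changes.

## 4 Limits of Global Consistency

### 4.1 The smallest admissible floor

We now show that the order of the floor cannot be reduced.

**Theorem 4.1.** *Suppose (A1), (A2) and (A4) hold, and that $\Theta(\epsilon,0)$ contains a false root. Then $\hat\theta$ is consistent if and only if $\sqrt Nb_N\to\infty$.*

The theorem holds for every basis allowed by (A4), so adding basis matrices does not remove the problem. The next result concerns the shape condition and (A2).

**Proposition 4.1.** *(i) For every $\tau$ and every sequence of $K$ signs containing both signs, there is a model satisfying (A1), (A2) and (A4), with slope changes of those signs, that has a false root in $\Theta(\epsilon,0)$ for all small $\epsilon$.*

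*(ii) There is a model with $K=1$, $p=1$ and $\tau=1/2$ that satisfies (A1) and (A4), but not (A2), in which $\hat\theta$ is inconsistent for all small $\epsilon$ and every floor.*

### 4.2 Two kinks

To measure the failure, define the limiting probability of finding the truth,
$$
\pi_0=\lim_{\varrho\downarrow0}\ \limsup_{N\to\infty}P(\|\hat\theta-\theta_0\|\le\varrho).
$$
Let $r_0$ be the dimension of the span of the vectors $M_l^{\mathsf T}\mathbf 1$, regarded as functions of the cluster size. With $k$ knots, the number of equations exceeds the number of parameters by
$$
D_k=(v-1)(2k+1+p)+r_0-1 .
$$

**Theorem 4.2.** *Suppose (A1), (A2) and (A4) hold, $X$ is uniform, $\tau=1/2$, $f$ is symmetric and $\sqrt Nb_N\to0$. Let $K=2$, with true kinks $t_1<t_2$ satisfying $t_1+t_2\le L$, and let $\beta_{10}=-\beta_{20}$. For every $\delta>0$ there is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$,*
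$$
\pi_0\le P(\chi^2_{D_2}\le\chi^2_{D_1})+\delta ,
$$
*where the two chi-square variables are independent.*

Consider DGP 1, Case 1, of Wan et al. at the median. We draw $n_i$ uniformly from $\{6,\dots,10\}$, whereas they fix the five frequencies. In this model $L=10$, the kinks are at $3$ and $6$, the slope changes are $-2$ and $2$, and $p=1$. Each error is a normal random intercept plus a $t_3$ variable. Their AR(1) basis has $v=3$ and $r_0=2$, so the bound is
$$
P(\chi^2_{13}\le\chi^2_9)=\frac12-\frac{512}{693\pi}<0.265 .
$$
This contradicts neither their theorem nor their simulations, which use local Newton–Raphson iterations.

### 4.3 Many kinks

Let $X$ be uniform on $[0,K+1]$, and let $q_0(x)=a\operatorname{dist}(x,2\mathbb Z)$ for a fixed $a>0$. This zigzag has kinks at $1,\dots,K$. The laws of $n_i$, $Z$ and the errors, and the basis matrices, do not depend on $K$.

**Theorem 4.3.** *Suppose (A1), (A2) and (A4) hold, and $\sqrt Nb_N\to0$. For every $\tau$ there are $\epsilon_0,c,C>0$, independent of $K$, such that the following hold for the zigzag with $K\ge3$ and $\epsilon\le\epsilon_0$.*

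*(i) At least $2^{\lfloor(K+1)/4\rfloor}-1$ distinct curves arise from false roots in $\Theta(\epsilon,0)$ that are non-strict local minimizers of the population check loss.*

*(ii) $\pi_0\le Ce^{-cK}$.*

The reason for (ii) is that a false root has fewer active knots, and hence fewer degrees of freedom in its QIF. Its idle knots can be placed where they add almost nothing.

The proofs compare a neighborhood of $\theta_0$ with explicit competitors whose slope changes are all nonzero. The bounds on $\pi_0$ in Theorems 4.2 and 4.3 therefore also hold on larger parameter sets, including those with no separation constraint. They do not depend on how $P_N$ is defined at idle knots.

## 5 Conclusion

Under (A1)–(A3), a floor of larger order than $N^{-1/2}$ extends the local QIF theory to the global minimizer over separated knots. This order is optimal, and the constant sign patterns are the only ones for which a floor is never needed. The global minimizer of the check loss does not have this problem, since false roots have larger population loss.

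Three questions remain. First, our sign count uses a continuous threshold variable, so it does not cover the daily grid of the progesterone data. Second, the negative results use covariates drawn independently at each visit, and under other designs the additional equations may exclude false roots. Third, we have treated $K$ as known and have not studied the effect on its selection.

## Appendix A: Proofs for Section 3

Write $\Delta=q_\theta-q_0$, $d=\gamma-\gamma_0$ and $\psi=\psi_\tau\{Y-Q_\theta(W)\}$. Let $F(\cdot\mid x)$ and $f(\cdot\mid x)$ be the distribution function and density of $e$ given $X=x$. Positive constants $c,C$ may change from line to line.

A function has $m$ *sign changes* if it takes strictly alternating signs at some $m+1$ ordered points. We use the following elementary fact.

**(F)** A convex function with two sign changes on a closed interval is positive at both endpoints. A concave one is negative at both.

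### Proof of Theorem 3.1

*Step 1: the covariate coefficient.* By (A2), $E(\psi\mid Z)=H(Z^{\mathsf T}d)$, where $H(u)=\tau-EF\{\Delta(X)+u\mid X\}$. For bounded coefficients, $H'\le-c$ on bounded intervals. Hence
$$
c\|d\|^2\le-\operatorname{Cov}\{Z^{\mathsf T}d,H(Z^{\mathsf T}d)\}=-E\{(Z-EZ)^{\mathsf T}d\,\psi\}\le C\|d\|\,\|U(\theta)\| .
$$
Thus
$$
\|d\|\le C\|U(\theta)\|,\tag{A.1}
$$
and $d=0$ at a root.

*Step 2: one piece.* At a root, for every piece $I$ and every affine function $\ell$,
$$
E\big[\ell(X)\{F(\Delta(X)\mid X)-\tau\};\,X\in I\big]=0 .\tag{A.2}
$$
Call $I$ *exact* if $\Delta\equiv0$ on it. On an inexact piece, $\Delta$ has two sign changes. Otherwise some nonzero affine $\ell$ would satisfy $\ell\Delta\ge0$ on $I$, and the left side of (A.2) would be positive.

*Step 3: one run.* Let $[u_1,u_2]$ be a maximal run of $r$ consecutive inexact pieces. Suppose that $\nu\in\{0,1,2\}$ of its endpoints lie in $(0,L)$. By continuity, $\Delta$ vanishes at those endpoints.

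By Step 2, $\Delta$ has $2r$ sign changes on the run. So $\{\Delta\ne0\}\cap[u_1,u_2]$ has at least $2r+1$ components. On all but at most $2-\nu$ of them, $\Delta$ vanishes at both ends and must change slope inside. Thus $\Delta$ changes slope at least $2r-1+\nu$ times in $(u_1,u_2)$.

Only $r-1$ knots lie in $(u_1,u_2)$, so this open interval contains at least $r+\nu$ true kinks. The closed interval $[u_1,u_2]$ contains $r-1+\nu$ knots, which is at least one fewer.

*Step 4: counting.* Distinct runs have disjoint closures. Outside these closures, the true kinks are exactly the active knots. Let $k^{\circ}$ be the number of idle knots lying between two exact pieces. Let $k^{\partial}$ be the number of true kinks at endpoints of runs. A false root has at least one run, so summing Step 3 gives
$$
K\ge k-k^{\circ}+k^{\partial}+1 .\tag{A.3}
$$
At most $k-k^\circ$ knots are active, which proves (i).

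If $k\ge K$, then (A.3) gives $k^\circ\ge1$. Hence some inexact piece adjoins an exact one. On that piece, $\Delta$ has two sign changes and vanishes at an endpoint. If $q_0$ is convex or concave, this contradicts (F), which proves (ii). ∎

### Proof of Theorem 3.2

Suppose that $\|U(\theta_n)\|$ is of smaller order than the stated minimum along a sequence in $\Theta(\epsilon,0)$. Passing to a subsequence, $\theta_n\to\theta^*$, and $\theta^*$ is a root by continuity.

By dominated convergence, $U$ is differentiable at $\theta_0$. Its Jacobian is a density-weighted Gram matrix of $\mathcal X_{t}$ times a nonsingular diagonal matrix. It is therefore nonsingular, which excludes $\theta^*=\theta_0$. So $\theta^*$ is false, and (A.3) with $k=K$ gives $k^\circ\ge k^\partial+1$.

Consequently some maximal interval of exact pieces of $\theta^*$ has more interior idle knots than it has endpoints at true kinks. Cut this interval at its idle knots, and discard any outer part that ends at a true kink. At least two adjacent parts remain, and none of their endpoints is a true kink.

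Let $I$ be one of these two parts, and let $I_n$ be the corresponding interval for $\theta_n$. For large $n$, the restrictions of $q_{\theta_n}$ and $q_0$ to $I_n$ have the same number of kinks. Their parameters (intercept, initial slope, slope changes and kink locations) satisfy $\vartheta_n\to\vartheta_0$.

Put $\delta_n=\|\vartheta_n-\vartheta_0\|$. We claim that $\delta_n\le C\|U(\theta_n)\|$ along a subsequence. We may assume that $\delta_n>0$ and that the direction $(\vartheta_n-\vartheta_0)/\delta_n$ converges. Let $\phi_n$ be the derivative of the restricted curve at $\vartheta_n$ in this direction, extended by zero outside $I_n$.

The function $\phi_n$ belongs to $V_{t_n}$ and has bounded coefficients. Both $\phi_n$ and $1_{I_n}\Delta_n/\delta_n$ converge boundedly, almost everywhere, to the same nonzero function. Dominated convergence and (A.1) give
$$
c\,\delta_n\le E\big[\phi_n(X)\{F(\Delta_n(X)\mid X)-\tau\}\big]\le C\|U(\theta_n)\|+C\|d_n\|\le C\|U(\theta_n)\| .
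$$
This proves the claim.

Apply the claim to both parts. The true slope is the same on both sides of their common idle knot. Hence the slope change of $\theta_n$ at that knot is $O(\|U(\theta_n)\|)$, a contradiction. ∎

### Proof of Theorem 3.3

The argument follows Pakes and Pollard (1989). Write $\mu(\theta)=Eg_i(\theta)$. The functions $g_i(\theta)$ are uniformly bounded and $L^2$-continuous in $\theta$. They are finite sums of products of members of VC-subgraph classes, so they form a Donsker class (van der Vaart and Wellner, 1996, Sections 2.6 and 2.10).

Therefore $\bar g-\mu=O_p(N^{-1/2})$ and $\Xi_N-\Xi=o_p(1)$ uniformly on $\Theta(\epsilon,0)$. Moreover, if $\mu(\theta^*)=0$ and $\theta_N\to\theta^*$ in probability, then
$$
\sqrt N\bar g(\theta_N)=\sqrt N\bar g(\theta^*)+\sqrt N\mu(\theta_N)+o_p(1).\tag{A.4}
$$

By (A1), $\mu(\theta_0)=0$, so $NP_N(\theta_0)=O_p(1)$. Since $\Xi_N$ is bounded, $\bar g(\hat\theta)=O_p(N^{-1/2})$. The first block of $\mu$ is $(En_i)U$, so $U(\hat\theta)=O_p(N^{-1/2})$.

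If $\sqrt Nb_N\to\infty$, Theorem 3.2 gives $\hat\theta-\theta_0=O_p(N^{-1/2})$. If $q_0$ is convex or concave, the same follows from Theorem 3.1(ii), compactness and the nonsingular Jacobian.

By dominated convergence $\mu$ is differentiable at $\theta_0$, and $G$ has full column rank. By (A.4), uniformly for bounded $u$,
$$
NP_N(\theta_0+u/\sqrt N)=\{\sqrt N\bar g(\theta_0)-Gu\}^{\mathsf T}\Xi^{-1}\{\sqrt N\bar g(\theta_0)-Gu\}+o_p(1).\tag{A.5}
$$
Minimizing this strictly convex quadratic and applying the central limit theorem completes the proof. ∎

On a small fixed ball around $\theta_0$, the nonsingular Jacobian alone gives $\sqrt N$-consistency. Hence the infimum of $NP_N$ over that ball equals the minimum of the quadratic in (A.5), up to $o_p(1)$. This fact does not require (A2).

## Appendix B: The QIF Near a Root

Assume (A1) and (A4). We work in the $L^2$ space of one subject and drop the index $i$.

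Fix $\theta$ with $k$ knots. Let $\boldsymbol\psi$ be the vector with entries $\psi_j=\psi_\tau\{Y_j-Q_\theta(W_j)\}$. For functions $h=(h_1,\dots,h_v)$ of $W$, put
$$
g_h=\sum_{l,j,j'}(M_l)_{jj'}h_l(W_j)\psi_{j'},\qquad \mathcal S_\theta=\{g_h:h_l\in V_t\}.
$$

**Lemma B.1.** *We have*
$$
\operatorname{Var}g_h\asymp\|g_h\|^2\asymp\sum_l\operatorname{Var}h_l(W)+E\Big|\sum_l(Eh_l)M_l^{\mathsf T}\mathbf 1\Big|^2 .
$$
*The constants depend only on a bound for $|Q_\theta-Q_{\theta_0}|$, the basis matrices, and the laws of the cluster size and errors. If $\theta$ is a root, every member of $\mathcal S_\theta$ has mean zero.*

*Proof.* Write $g_h=A^{\mathsf T}\boldsymbol\psi$, where $A$ depends only on the cluster size and covariates. Given these, every sign pattern has probability bounded away from zero. So both $\operatorname{Var}g_h$ and $\|g_h\|^2$ are comparable to $E|A|^2$.

By independence of the $W_j$,
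$$
E|A|^2=E\Big\|\sum_l\{h_l(W)-Eh_l\}M_l\Big\|_F^2+E\Big|\sum_l(Eh_l)M_l^{\mathsf T}\mathbf 1\Big|^2,
$$
where $W$ is independent of the cluster size. Linear independence of the $M_l$ gives the first claim.

At a root, the terms of $g_h$ with $j=j'$ have mean zero because $U=0$. The other terms have mean zero by independence and $E\psi=0$. ∎

It follows that (A3) holds and that $\dim\mathcal S_\theta=v(2k+1+p)+r_0$. Choosing the means $Eh_l$ with minimal norm, every $g\in\mathcal S_\theta$ has a representation with $\sum_l\|h_l\|^2\le C\|g\|^2$.

Call a root *regular* if $\gamma=\gamma_0$ and $\Delta$ vanishes at all its knots. The truth is regular. At a regular root, let $V^{\rm act}$ be the space $V_t$ formed from the active knots alone. This is the space of derivatives of $Q_\theta$ when the idle knots and their coefficients are held fixed.

Let $\Omega$ be the conditional expectation of $\boldsymbol\psi\boldsymbol\psi^{\mathsf T}$ given the cluster size and covariates. Define
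$$
s_\phi=\boldsymbol\psi^{\mathsf T}\Omega^{-1}\big(f(\Delta(X_j))\phi(W_j)\big)_j,\qquad \mathcal T_\theta=\{s_\phi:\phi\in V^{\rm act}\}.
$$

Consider a parameter direction in which $Q_\theta$ has derivative $\phi$. The mean of an estimating function $g$ then has derivative $-\langle s_\phi,g\rangle$. Indeed, this is the contribution from the residuals, and moving the instruments contributes nothing. For terms with $j\neq j'$, this is because $E\psi=0$. For terms with $j=j'$, it is because $E\{\psi I(X>t)\}=0$ and $E(\psi\mid X=x)=O(|x-t|)$ at each knot $t$.

Testing $s_\phi$ against $g_{(\phi,0,\dots,0)}$ gives
$$
c\|\phi\|\le\|\Pi_{\mathcal S_\theta}s_\phi\|\le\|s_\phi\|\le C\|\phi\| ,\tag{B.1}
$$
where $\Pi$ denotes orthogonal projection.

Let $\mathbb G$ be the centered Gaussian process on $L^2$ with covariance $\langle\cdot,\cdot\rangle$. Write $\|\cdot\|_{\mathcal S}$ for the norm of a linear functional restricted to a subspace $\mathcal S$. At a regular root, set
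$$
J(\theta)=\min_{s\in\mathcal T_\theta}\|\mathbb G-\langle s,\cdot\rangle\|^2_{\mathcal S_\theta}=\|\mathbb G\|^2_{\mathcal O_\theta},\qquad \mathcal O_\theta=\mathcal S_\theta\cap\mathcal T_\theta^\perp .
$$
If all $k$ knots are active, (B.1) shows that $J(\theta)\sim\chi^2_{D_k}$.

**Lemma B.2.** *If $\sqrt Nb_N\to0$ and $\mathcal R$ is a finite set of regular roots in the interior of $\Theta(\epsilon,0)$, then*
$$
\pi_0\le P\Big\{J(\theta_0)\le\min_{\theta\in\mathcal R}J(\theta)\Big\}.
$$

*Proof.* Define $J_N$ like $J$, with the empirical process in place of $\mathbb G$. The infimum of $NP_N$ over a small ball around $\theta_0$ is $J_N(\theta_0)+o_p(1)$.

At $\theta\in\mathcal R$, make the $O_p(N^{-1/2})$ perturbation corresponding to the minimizing $s$. Set each idle coefficient to $\max(b_N,1/N)$. The resulting point lies in $\Theta(\epsilon,b_N)$ with probability tending to one. Since $\mu$ is Lipschitz in the coefficients, (A.4) shows that $NP_N$ at this point is $J_N(\theta)+o_p(1)$.

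Thus $\hat\theta$ can lie in the ball only if $J_N(\theta_0)\le\min_{\mathcal R}J_N+o_p(1)$. The joint central limit theorem and the portmanteau theorem give the result. ∎

The next lemma shows that idle knots can be added at little cost.

**Lemma B.3.** *Suppose also that (A2) holds and $X$ is uniform. Let $\bar\theta$ be a regular root with $k<K$ knots, all active. Suppose its pieces have length at least $\lambda$, and that $m=K-k$ of them are exact, with left endpoints $x_1,\dots,x_m$.*

*For every $\delta\in(0,1/2)$ there is a finite set $\mathcal H\subset(0,\lambda/2]$ with the following property. Let $J^*$ be the minimum of $J$ over the regular roots obtained by adding idle knots at $x_i+\eta_i$, with $\eta_i\in\mathcal H$. Then*
$$
J^*\le\frac{J(\bar\theta)+\zeta}{1-\delta},\qquad \zeta\ge0,\qquad E\zeta\le\delta K .
$$
*The set $\mathcal H$ depends only on $\delta$, $\lambda$, $p$ and the quantities listed in Lemma B.1.*

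*Proof.* Write $\mathcal S$ and $\mathcal T$ for the spaces at $\bar\theta$. Let $\mathcal E_i(\eta)$ consist of the $g_h$ for which every $h_l$ is affine in $X$ on $(x_i,x_i+\eta]$ and zero elsewhere. This space has dimension $2v$. Adding the idle knots leaves $\mathcal T$ unchanged and replaces $\mathcal S$ by $\mathcal S+\mathcal E$, where $\mathcal E=\sum_i\mathcal E_i(\eta_i)$.

*Step 1: near orthogonality.* Members of $\mathcal E$ vanish outside the event $\mathcal A$ that some $X_j$ falls in one of the $m$ short intervals. An affine function $\ell$ on an interval of length $u$ satisfies $\sup\ell^2\le4u^{-1}\int\ell^2$. Together with independence, Lemma B.1 and (B.1), this gives
$$
\|g1_{\mathcal A}\|^2\le C\lambda^{-1}\max_i\eta_i\,\|g\|^2,\qquad g\in\mathcal S\cup\mathcal T .\tag{B.2}
$$
Fix $\kappa\in(0,\delta]$, and take all $\eta_i$ so small that the factor in (B.2) is at most $\kappa^2$. Then for $g\in\mathcal S$ and $g'\in\mathcal E$,
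$$
\|g+g'\|^2\ge(1-\kappa)(\|g\|^2+\|g'\|^2).
$$

Let $\hat s$ attain $J(\bar\theta)$. By (B.1), $\|\hat s\|\le C\|\mathbb G\|_{\mathcal S}$. By (B.2), $\|\langle\hat s,\cdot\rangle\|_{\mathcal E}\le\kappa\|\hat s\|$. Using $\hat s$ at the enlarged root gives
$$
(1-\kappa)J\le J(\bar\theta)+2\|\mathbb G\|_{\mathcal E}^2+C\kappa^2\|\mathbb G\|_{\mathcal S}^2 .\tag{B.3}
$$

*Step 2: separating the intervals.* The short intervals are disjoint and have total probability at most $1/2$. A function supported on them has variance at least half its second moment. Lemma B.1 therefore gives $\sum_i\|g_i\|^2\le C\|\sum_ig_i\|^2$ for $g_i\in\mathcal E_i(\eta_i)$. Hence
$$
\|\mathbb G\|_{\mathcal E}^2\le C\sum_i\|\mathbb G\|^2_{\mathcal E_i(\eta_i)} .\tag{B.4}
$$

*Step 3: choosing the positions.* Choose $T$ so that the minimum of $T$ independent $\chi^2_{2v}$ variables has mean below $\kappa/2$. For $\eta'<\eta$, the argument for (B.2) bounds inner products of unit vectors in $\mathcal E_i(\eta)$ and $\mathcal E_i(\eta')$ by $C(\eta'/\eta)^{1/2}$.

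Let $\mathcal H$ be a decreasing geometric sequence of length $T$, whose first term is small enough for Step 1. As its ratio tends to zero, the joint covariance of $\mathbb G$ in orthonormal bases of the $T$ spaces tends to the identity, uniformly in $i$, $K$ and $L$. For a small enough ratio,
$$
E\min_{\eta\in\mathcal H}\|\mathbb G\|^2_{\mathcal E_i(\eta)}\le\kappa .
$$

Choose each $\eta_i$ to attain this minimum, and let $\zeta$ be the sum of the last two terms of (B.3). By (B.4),
$$
E\zeta\le C\kappa m+C\kappa^2\dim\mathcal S\le C\kappa K .
$$
Taking $\kappa$ small completes the proof. ∎

## Appendix C: Proofs for Section 4

Under (A2), a parameter with $\gamma=\gamma_0$ is a root as soon as (A.2) holds on every piece. Adding idle knots inside exact pieces preserves this property.

### Proof of Theorem 4.1

Sufficiency follows from Theorem 3.3. For necessity, pass to a subsequence on which $b_N\le C_1/\sqrt N$, with $C_1>0$. Let $\theta^*$ be a false root, and replace its idle coefficients by $C_1/\sqrt N$. The resulting point $\theta_N$ eventually lies in $\Theta(\epsilon,b_N)$, and $\sqrt N\|\mu(\theta_N)\|\le C$.

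As in Lemma B.2, along the subsequence and for small $\varrho$,
$$
\limsup P(\|\hat\theta-\theta_0\|\le\varrho)\le P\big(\|\mathbb G\|_{\mathcal O_{\theta_0}}\le\|\mathbb G\|_{\mathcal S_{\theta^*}}+C\big).\tag{C.1}
$$

We show that $\mathcal O_{\theta_0}\not\subset\mathcal S_{\theta^*}$. Choose a nonzero combination $M$ of $M_1$ and $M_2$ with $E\operatorname{tr}M=0$, and set
$$
g=\sum_{j,j'}M_{jj'}(X_j-EX)\psi_\tau(e_{j'}).
$$
At $\theta_0$ we have $\langle s_\phi,g\rangle=f(0)\,E(\operatorname{tr}M)\operatorname{Cov}\{X,\phi(W)\}=0$. Thus $g\in\mathcal O_{\theta_0}$.

For some cluster size and some $j'$, the coefficient of $\psi_\tau(e_{j'})$ is almost surely nonzero. So $g$ jumps when $e_{j'}$ crosses zero. Members of $\mathcal S_{\theta^*}$ jump only when $e_{j'}$ crosses $Q_{\theta^*}(W_{j'})-Q_{\theta_0}(W_{j'})$, which is nonzero with positive probability. Since the errors have a positive joint density, $g\notin\mathcal S_{\theta^*}$.

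On the finite-dimensional space $\mathcal O_{\theta_0}+\mathcal S_{\theta^*}$, identify $\mathbb G$ with a standard Gaussian vector. The event on the right of (C.1) fails in a neighborhood of a large multiple of $g$. Its probability is therefore less than one. ∎

### Proof of Theorem 4.2

*Step 1: a false root.* After subtracting an affine function and possibly changing sign, $q_0=\beta\{(x-t_1)_+-(x-t_2)_+\}$ with $\beta>0$. Let $\Psi(u)=\int_0^u(F-\tau)$.

For $s\in[t_2,t_1+t_2]$, let $\ell_s$ be the affine function minimizing $\int_0^s\Psi(\ell-q_0)$. Strict convexity and coercivity make $\ell_s$ unique, and continuous in both $s$ and $q_0$. The difference $\Delta_s=\ell_s-q_0$ satisfies (A.2) on $[0,s]$, so it has two sign changes there.

At $s=t_2$, the function $\Delta_s$ is concave on $[0,s]$. By (F), $\Delta_s(s)<0$.

At $s=t_1+t_2$, uniqueness and the symmetry of $f$ make $\Delta_s$ odd about $s/2$. It must therefore take both signs on $(s/2,s)$. On that half it is convex and starts at zero, so $\Delta_s(s)>0$.

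Hence $\Delta_s(s)=0$ for some $s\in(t_2,t_1+t_2)$. The curve equal to $\ell_s$ on $[0,s]$ and to $q_0$ on $[s,L]$ gives a regular false root $\bar\theta$ with one knot. This knot is active. Otherwise $\Delta_s$ would vanish on $[t_2,s]$, contradicting (F) on $[0,t_2]$.

*Step 2: the probability.* Apply Lemma B.3 with $m=1$, and then Lemma B.2 with $\epsilon_0<\min\mathcal H$. By Markov's inequality,
$$
\pi_0\le P\Big\{J(\theta_0)\le\frac{J(\bar\theta)+\sqrt\delta}{1-\delta}\Big\}+2\sqrt\delta .
$$
As $\delta\downarrow0$, the right side tends to $P\{J(\theta_0)\le J(\bar\theta)\}$.

By the singular value decomposition, $\mathcal O_{\theta_0}$ and $\mathcal O_{\bar\theta}$ have orthonormal bases $(u_i)$ and $(u_j')$ with $\langle u_i,u_j'\rangle=I(i=j)\cos\omega_j$. Factoring $\mathbb G(u_j)^2-\mathbb G(u_j')^2$ gives
$$
J(\theta_0)-J(\bar\theta)\overset d=\chi^2_{D_2-D_1}+2\sum_{j=1}^{D_1}\sin(\omega_j)\,\xi_j\xi_j' .
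$$
Here all variables are independent, and $\xi_j,\xi_j'$ are standard normal.

Given the chi-square variable and the $\xi_j'$, the sum is centered normal. Its variance is largest when every $\sin\omega_j=1$, and so is the probability that the right side is nonpositive. That is the case of independent $\chi^2_{D_2}$ and $\chi^2_{D_1}$ variables. ∎

The numerical value in Section 4.2 is the incomplete beta ratio $I_{1/2}(13/2,9/2)$. Starting from $I_{1/2}(9/2,9/2)=1/2$, two steps of the recurrence
$$
I_x(a+1,b)=I_x(a,b)-\frac{x^a(1-x)^b}{a\,\mathrm B(a,b)}
$$
subtract $128/(315\pi)$ and $128/(385\pi)$.

### Proof of Proposition 4.1

(i) Take $p=0$ and independent errors. Place two adjacent opposite signs at $t_1,t_2$ as in Theorem 4.2, with $L>t_1+t_2$. Put the earlier kinks in $(0,t_1)$ and the later ones in $(t_1+t_2,L)$, with the required signs and small slope changes.

The two strict inequalities in Step 1 above persist, so again $\Delta_s(s)=0$ for some $s\in(t_2,t_1+t_2)$. The curve that follows $\ell_s$ up to $s$ and $q_0$ afterwards has fewer than $K$ knots. Adding idle knots in $(s,t_1+t_2)$ gives a false root with $K$ knots.

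For general $\tau$, choose an error law satisfying (A1) whose distribution function equals $\tau+c(F-1/2)$ on the range of $\Delta$, with $c>0$ small. This only multiplies (A.2) by $c$.

(ii) Let $X$ be uniform on $[0,1]$, let the errors be independent standard normal, and let $\gamma_0=0$. Put $q_0=(x-1/3)_+$ and $q^*=(x-2/3)_+$.

On each piece of $q^*$, let $h=1$ on the outer quarters and $h=-1$ on the middle half. Then $h$ is orthogonal to affine functions on each piece. Subtracting from $q_0$ its chord through the quarter points of each piece shows that $2\kappa:=E\{q_0(X)h(X)\}>0$.

With an independent random sign $\xi$, define
$$
Z=q_0(X)-q^*(X)-\kappa h(X)+\sigma\xi .
$$
Let $\theta^*$ have curve $q^*$ and $\gamma=1$. Then $Q_{\theta^*}-Q_{\theta_0}=-\kappa h+\sigma\xi$, so
$$
E(\psi\mid X)=\tfrac12\{F(\sigma+\kappa)-F(\sigma-\kappa)\}\,h(X).
$$
All equations other than that for $Z$ therefore hold. The remaining one is
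$$
2E(Z\psi)=\kappa\{F(\sigma+\kappa)-F(\sigma-\kappa)\}-\sigma\{F(\sigma+\kappa)+F(\sigma-\kappa)-1\}=0 .
$$
The middle expression is positive at $\sigma=0$ and tends to $-\infty$, so it vanishes at some $\sigma>0$.

For this $\sigma$, (A1) holds and $\theta^*$ is a false root. Its slope change equals the true one, so every floor eventually admits it. The necessity argument for Theorem 4.1 does not use (A2), and applies with $\theta_N=\theta^*$. ∎

### Proof of Theorem 4.3

*Step 1: the roots.* The continuous function
$$
w\mapsto\int_0^w\big[F\{q_0(w)-q_0(x)\}-\tau\big]\,dx
$$
is positive at $w=1$ and negative at $w=2$. Fix a zero $w\in(1,2)$, which does not depend on $K$. Put $m=\lfloor(K+1)/4\rfloor$ and $\lambda=2-w$.

For $i=1,\dots,m$, consider replacing $q_0$ on $[4i-2-w,\,4i-2+w]$ by the constant $q_0(w)$. The curve remains continuous. Equation (A.2) holds on this interval for constants by the choice of $w$, and for $x-(4i-2)$ by symmetry.

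Each replacement removes three kinks and creates two active knots. Add one idle knot at the midpoint of the exact interval $(4i-2+w,4i)$. Every nonempty set of replacements then gives a different regular false root with $K$ knots. These roots are interior to $\Theta(\epsilon,0)$ for $\epsilon<\lambda/2$.

*Step 2: local minimality.* Let $\theta^*$ be one of these roots. Put $\Gamma(t)=E\{\psi\,(X-t)_+\}$, with $\psi$ evaluated at $\theta^*$. Since $f$ is bounded below on compact sets, the population check loss at $\theta$ exceeds that at $\theta^*$ by at least
$$
-\sum_j\beta_j\Gamma(t_j)+c\,\|Q_\theta-Q_{\theta^*}\|^2 .\tag{C.2}
$$

Both $\Gamma$ and $\Gamma'$ vanish at the knots of $\theta^*$, and $|\Gamma''|\le C|q_{\theta^*}-q_0|$. Thus $\Gamma$ vanishes near each idle knot, and $|\Gamma(t_j)|\le C|t_j-t_j^*|^3$ near each active one.

An active knot is the intersection of two lines with different slopes. For $\theta$ near $\theta^*$, each line is determined by $q_\theta$ on a fixed interval. Hence $\|Q_\theta-Q_{\theta^*}\|\ge c|t_j-t_j^*|$ at active knots. So (C.2) is nonnegative near $\theta^*$, which proves (i).

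*Step 3: the probability.* Make all $m$ replacements and omit the idle knots. This gives a regular root $\bar\theta$ with $K-m$ active knots, at least $m$ exact pieces, pieces of length at least $\lambda$, and $|\Delta|\le a$. Lemma B.3 therefore applies with a set $\mathcal H$ that does not depend on $K$.

For $K\ge3$ we have $m\ge K/6$. Hence $D_K-D_{K-m}\ge K/3$, while $D_K\le CK$. For a small $\delta$ independent of $K$,
$$
EJ^*\le\frac{D_{K-m}+\delta K}{1-\delta}\le D_K-K/6 .
$$

Both $\sqrt{J(\theta_0)}$ and $\sqrt{J^*}$ are 1-Lipschitz functions of a standard Gaussian vector, being minima of norms of orthogonal projections. An $A$-Lipschitz function $\Phi$ of such a vector satisfies $\operatorname{Var}\Phi\le A^2$ and $P(\Phi\le E\Phi-u)\le e^{-u^2/(2A^2)}$ (Boucheron et al., 2013, Theorems 3.20 and 5.6).

The variance bound gives, for $K\ge12$,
$$
E\sqrt{J(\theta_0)}-E\sqrt{J^*}\ge\sqrt{D_K-1}-\sqrt{D_K-K/6}\ge c\sqrt K .
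$$
The tail bound, applied to the 2-Lipschitz difference, gives $P\{J(\theta_0)\le J^*\}\le e^{-c^2K/8}$. Lemma B.2 with $\epsilon_0<\min\mathcal H$ proves (ii), after enlarging $C$ to cover $K<12$. ∎
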